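\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{The Zero-Error Capacity of the Dirty Tape Channel\\ with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The real channel $Y=X+S+N$ is considered, where the interference $S$
is known causally at the encoder, the noise is unknown and satisfies
$|N|\le a$, and there is no feedback. Its zero-error capacity is
determined for every input alphabet, every interference alphabet and
every $a$. It equals the zero-error capacity with perfect feedback.
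For finite alphabets it is given by a linear program whenever it is
positive, and an explicit encoder comes within a constant number of
bits of the optimum at every block length. The encoder uses past
interference symbols, and in general it must. For example, with
$7$-PAM input, $7$-level interference on the same grid, and $a$ equal
to half the spacing, the capacity is $\log 3.5$, while the best rate
of codes for Shannon's \emph{associated} channel is the zero-error
capacity of the $7$-cycle, which is less than $\log 3.32$. For finite
alphabets, the zero-error capacity with non-causally known
interference is also determined whenever it is positive, which is the
case if the constellation has diameter greater than $4a$. For $a>0$,
its worst-case value over the interference is obtained in closed form
for every finite constellation.
\end{abstract}

\section{Introduction}
An encoder that knows the interference can often remove most of its
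effect. Costa \cite{Costa83} proved that Gaussian interference known
in advance (``dirty paper'') does not reduce the capacity of the
Gaussian channel. When the interference is revealed one symbol at a
time (``dirty tape''), the basic tool is a theorem of Shannon
\cite{Shan58}: capacity is achieved by encoders that look at the
current symbol only. Such encoders are ordinary codes for an
\emph{associated} channel without state. Modulo precoding
\cite{Tom71}, \cite{HM72} and the scalar lattice strategies of Erez,
Shamai and Zamir \cite{Erez05} are of this kind.

Farmanbar, Oveis Gharan and Khandani \cite{FGK07} studied the design
of such codes for a finite constellation and discrete interference.
Each message can produce a whole set of noiseless output sequences,
and they showed that performance at high SNR depends on the distance
between these sets. For binary input they reduced the design to that
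of binary codes with large Hamming distance. For larger
constellations they showed by an example that the analogous reduction
fails. Two questions remain. What is the largest rate at which the
messages can be kept a prescribed distance apart? And is anything
lost by coding for the \emph{associated} channel? In the Euclidean
norm, the first question contains the unsolved rate--distance problem
for binary codes. We answer both questions in the maximum norm. This
is the relevant distance when the noise is bounded in amplitude, and
the largest rate is then the zero-error capacity.

Zero-error capacities without feedback are known for few channels
\cite{Shan56}, \cite{Lov79}. For channels with state, the closest
work is that of Bracher and Lapidoth \cite{BL18}, who found the
zero-error capacity \emph{with feedback} for both causal and
non-causal side information. Their results also cover noise-free
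channels without feedback, since the encoder can then compute the
output; the non-causal noise-free case goes back to Ahlswede
\cite{Ahl86}. Farmanbar and Khandani \cite{FK07} showed that a
uniformly spaced $M$-ary constellation carries $\log M$ bits per use
of the noise-free dirty tape channel. Yao and Jafar \cite{YJ26}
recently showed that entanglement can make the zero-error capacity
with causal side information positive when it is classically zero.
To our knowledge, the zero-error capacity of the noisy dirty tape and
dirty paper channels without feedback has not been determined before.

In this paper, we prove that under amplitude-bounded noise, causal
knowledge of the interference achieves the zero-error feedback
capacity, although the encoder never learns anything about the noise
(theorem \ref{main}). Codes for the \emph{associated} channel do not
achieve it in general. For uniformly spaced constellations, their
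design includes the Shannon capacity problem for all odd cycles,
whereas the true capacity has an elementary formula (theorem
\ref{uniform}). For finite alphabets, we also find the zero-error
dirty paper capacity whenever it is positive (theorem \ref{paper}),
and its worst-case value over the interference (theorem \ref{worst}).
If the constellation is uniformly spaced, the interference lies on
the same grid, and the causal capacity is positive, then the two
capacities are equal (theorem \ref{equal}).

The construction combines three known ideas: describing a symbol to
the receiver by its color in a confusability graph \cite{Wit76},
sending a sequence of shrinking corrections that are decoded
backwards, as in feedback coding \cite{OW98}, and the integer
arithmetic of asymmetric numeral systems \cite{Duda13}. What makes
feedback unnecessary is the following observation. The past
interference tells the encoder in which connected piece of its output
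set the received symbol fell. These pieces are intervals, and
intervals can be colored with no more colors than the largest number
that share a point.

The rest of the paper is arranged as follows. Section \ref{SI}
reviews the results of Shannon and of Bracher and Lapidoth, and
section \ref{model} defines the channel. Section \ref{capacity}
proves the capacity theorem. Section \ref{Mary} evaluates it for
uniformly spaced constellations. Section \ref{noncausal} treats
non-causal side information. Section \ref{gauss} gives a consequence
for Gaussian noise, section \ref{general} extends the results to
other channels, and section \ref{conclude} concludes.

\section{Zero-Error Coding with Side Information at the Transmitter}
\label{SI}
Let a memoryless channel have input alphabet $\X$ and state alphabet
$\Ss$, and let $J(x,s)$ be the set of outputs that are possible for
input $x$ and state $s$. The inputs of the \emph{associated} channel
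are the functions $t:\Ss\to\X$. We call them \emph{strategies} and
denote their set by $\T$. The possible outputs for the strategy $t$
form the set
\begin{equation}
\D_t=\bigcup_{s\in\Ss}J(t(s),s).
\end{equation}
Two strategies $t$ and $r$ are \emph{confusable} if $\D_t$ and $\D_r$
intersect. For finite alphabets, the best zero-error rate of codes
for the \emph{associated} channel is $\log\Theta(G)$. Here $G$ is the
confusability graph on $\T$, and the Shannon capacity $\Theta(G)$ is
the limit of the $n$th root of the independence number of the $n$th
strong power of $G$ \cite{Shan56}. Logarithms are to base two.

The \emph{depth} of a family of sets, in which repetitions are
allowed, is the largest number of its members that have a point in
common. The depth of a list of strategies $t_0,\ldots,t_{L-1}$ is the
depth of $\D_{t_0},\ldots,\D_{t_{L-1}}$. Define
\begin{equation}\label{lambda}
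\lambda=\sup\left\{\frac{L}{k}:\ \mbox{some list of $L\ge1$
strategies has depth $k$}\right\}.
\end{equation}
For finite alphabets, $\lambda$ is the value of the linear program
\begin{equation}\label{LP}
\max_{\omega\ge0}\ \sum_{t\in\T}\omega(t)\qquad\mbox{subject to}
\qquad\sum_{t:\,y\in\D_t}\omega(t)\le1\quad\mbox{for all }y.
\end{equation}
Indeed, the multiplicities in a list, divided by its depth, are
feasible in (\ref{LP}). Conversely, clearing the denominators of a
rational optimal solution gives a list, so the supremum in
(\ref{lambda}) is attained.

Bracher and Lapidoth \cite[Theorems 2.10 and 2.11]{BL18}, extending
\cite{Shan56}, proved the following for finite channels with causal
side information and noiseless feedback. The zero-error capacity is
zero if every two strategies are confusable, and it is $\log\lambda$
otherwise. Without feedback this rate is not achievable on general
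channels. For the pentagon channel without state, $\lambda=5/2$ and
$\Theta=\sqrt5$ \cite{Lov79}.

\section{The Channel Model}\label{model}
We study the channel
\begin{equation}\label{channel}
Y=X+S+N,\qquad |N|\le a,
\end{equation}
where $a\ge0$, and $X$ and $S$ take values in nonempty real sets $\X$
and $\Ss$. Thus $J(x,s)=[x+s-a,\,x+s+a]$. When the alphabets are
finite, their sizes are denoted by $M$ and $Q$. We call $z=x+s$ the
\emph{noiseless output}, and we write $\Z=\X+\Ss$. The diameter of
$\X$ is denoted by $\Delta$. There is no feedback, and the input is
constrained only by its alphabet.

A \emph{causal code} of length $n$ sends the message $w$ as
$x_i=f_i(w,s_1^i)$, $i=1,\ldots,n$. In a \emph{non-causal code},
$x_i$ may depend on all of $s_1^n$. In a code for the
\emph{associated} channel, $x_i$ depends only on $w$, $i$ and $s_i$.
A code is \emph{zero-error} if the output $y_1^n$ determines $w$ for
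every interference sequence and every noise sequence. The
distribution of the interference therefore plays no role.

Let $\A_w\subset\mathbb{R}^n$ be the set of noiseless output
sequences that the message $w$ can produce. A code is zero-error if
and only if
\begin{equation}\label{criterion}
\max_i|z_i-z_i'|>2a\qquad\mbox{for all }w\ne w',\ z_1^n\in\A_w,\
{z'}_1^n\in\A_{w'}.
\end{equation}
For finite alphabets and codewords $t_1^n$, $r_1^n$ of the
\emph{associated} channel, (\ref{criterion}) reads
$\max_i d_{\textsf{SI}}(t_i,r_i)>2a$, where
\begin{equation}
d_{\textsf{SI}}(t,r)=\min_{s,s'\in\Ss}|t(s)+s-r(s')-s'|
\end{equation}
is the distance introduced in \cite{FGK07}. We write $d^*$ for the
maximum of $d_{\textsf{SI}}$ over all pairs of strategies.

Let $W(n)$ be the largest number of messages in a causal zero-error
code of length $n$. The \emph{zero-error dirty tape capacity} is
$C=\sup_n\frac1n\log W(n)$. The supremum is a limit, because codes
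can be used one after another. The corresponding quantities for
non-causal codes and for codes for the \emph{associated} channel are
denoted by $C_{\rm nc}$ and $C_{\rm as}$. Clearly
$C_{\rm as}\le C\le C_{\rm nc}$.

\section{The Zero-Error Capacity}\label{capacity}
We begin with two lemmas. The first is a classical property of
intervals.

\begin{lemma}\label{color}
A family of real intervals of depth at most $k$ can be colored with
$k$ colors so that intervals of the same color are disjoint.
\end{lemma}
\begin{IEEEproof}
By the de Bruijn--Erd\H{o}s theorem \cite{dBE51}, a graph is
$k$-colorable if all its finite subgraphs are. So we may assume that
the family is finite. Choose a point in each interval and in each
nonempty intersection of two intervals, and replace each interval by
the convex hull of the chosen points that it contains. The same pairs
intersect as before, and the intervals are now compact. Color them in
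increasing order of their left endpoints. An earlier interval that
meets the current one contains its left endpoint. There are at most
$k-1$ such intervals, so a color is always available.
\end{IEEEproof}

An \emph{$(L,k)$ step} of length $m$ is a rule for sending a digit
$j\in\{0,\ldots,L-1\}$ in $m$ channel uses, together with a
\emph{color} $c\in\{0,\ldots,k-1\}$, such that
\begin{itemize}
\item $c$ is a function of $j$ and of the $m$ interference symbols;
\item $j$ is a function of $c$ and of the $m$ outputs, whatever the
interference and the noise.
\end{itemize}
After the step, the encoder knows $c$, and the decoder needs $c$ in
order to recover $j$. The next lemma shows that such a step is worth
$\log(L/k)$ bits.

\begin{lemma}\label{register}
Suppose that there is an $(L,k)$ step of length $m$ with $L\ge2k$,
and a zero-error code with two messages and length $n_0$. Then for
every integer $b\ge0$ there is a zero-error code with
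$\lceil(L/k)^b\rceil$ messages and length
$bm+n_0\lceil\log(2k+1)\rceil$. It is causal if the step and the
two-message code are causal.
\end{lemma}
\begin{IEEEproof}
The encoder keeps an integer register. Its initial value is the
message $v_0\in\{0,\ldots,V_0-1\}$, where
$V_0=\lceil(L/k)^b\rceil$. For $i=1,\ldots,b$, the encoder sends the
digit $j_i=v_{i-1}\bmod L$ by one step, obtains the color $c_i$, and
sets
\begin{equation}\label{forward}
v_i=k\lfloor v_{i-1}/L\rfloor+c_i .
\end{equation}
Then $0\le v_i<V_i$, where
\begin{equation}\label{range}
V_i=k\lceil V_{i-1}/L\rceil<\frac kL\,V_{i-1}+k .
\end{equation}
Since $k/L\le1/2$, we get $V_b<(k/L)^bV_0+2k<2k+2$. Hence $v_b$ can
be written with $\lceil\log(2k+1)\rceil$ bits. The encoder sends
these bits with the two-message code.

The decoder first recovers $v_b$ and then works backwards. From $v_i$
it obtains $c_i=v_i\bmod k$. From $c_i$ and the outputs of step $i$
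it obtains $j_i$. Then
\begin{equation}
v_{i-1}=L\lfloor v_i/k\rfloor+j_i .
\end{equation}
It ends with the message $v_0$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{main}
Consider the channel (\ref{channel}) with arbitrary $\X$, $\Ss$ and
$a\ge0$. If every two strategies are confusable, then $W(n)=1$ for
all $n$. Otherwise,
\begin{displaymath}
C=\log\lambda .
\end{displaymath}
In both cases feedback does not increase $C$. For finite alphabets,
the second case occurs if and only if $d^*>2a$, and then there is a
constant $\ell$ such that
\begin{displaymath}
\lambda^{n-\ell}\le W(n)\le\lambda^n\qquad\mbox{for all }n.
\end{displaymath}
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Two strategies that are not confusable form a
two-message code of length one, and they show that $\lambda\ge2$.
Take any list $t_0,\ldots,t_{L-1}$ of depth $k$ with $L\ge2k$. Split
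each set $\D_{t_j}$ into its connected components, which are
intervals. Consider all pairs $(j,I)$, where $I$ is a component of
$\D_{t_j}$. A point lies in at most $k$ of the sets $\D_{t_j}$, and
in at most one component of each. So this family of intervals has
depth $k$, and lemma \ref{color} colors it with $k$ colors.

To send the digit $j$ when the interference is $s$, transmit
$t_j(s)$. The interval $J(t_j(s),s)$ lies in exactly one component
$I$ of $\D_{t_j}$. Let $c$ be the color of $(j,I)$. It depends only
on $j$ and $s$. Whatever the noise, the output $y$ lies in $I$, and
$(j,I)$ is the only pair of color $c$ whose interval contains $y$.
Thus $y$ and $c$ determine $j$, and we have a causal $(L,k)$ step of
length one. By lemma \ref{register},
\begin{equation}
W(n)\ge(L/k)^{n-\ell},\qquad \ell=\lceil\log(2k+1)\rceil .
\end{equation}
(For $n<\ell$ this is trivial.) Taking the supremum over lists gives
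$C\ge\log\lambda$. For finite alphabets we may take $L/k=\lambda$.

\emph{Converse.} This is the argument of \cite{Shan56} and
\cite{BL18}, which we repeat because our alphabets may be infinite.
We allow the encoder to see past outputs. For $i=0,\ldots,n$ we
construct an output sequence $y_1^i$ and a set of surviving messages.
Each survivor has its own interference sequence of length $i$ under
which it can produce $y_1^i$. Initially all $W$ messages survive.

Given its own interference sequence and $y_1^i$, each survivor uses a
definite strategy at time $i+1$. If there are $L$ survivors, then by
(\ref{lambda}) some point $y_{i+1}$ is a possible output for at least
$L/\lambda$ of them. Keep these, and extend the interference sequence
of each by a symbol that makes $y_{i+1}$ possible. At the end, at
least $W\lambda^{-n}$ messages can produce $y_1^n$. For a zero-error
code this gives $W\le\lambda^n$. If every two strategies are
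confusable, the same construction keeps any two given messages alive
to the end, so $W=1$.
\end{IEEEproof}

For finite alphabets, only the constraints at the points $y\in\Z-a$
are needed in (\ref{LP}). This is because intervals $J(x,s)$ with a
common point all contain the largest of their left endpoints. A basic
optimal solution therefore uses at most $MQ$ of the $M^Q$ strategies.

\subsection{Encoders with Bounded Memory}
The register in lemma \ref{register} starts out as long as the
message. This can be avoided. Fix an integer $B\ge1$ and start with
$v=0$ and range $V=1$. Before each step, as long as $V<BL$, replace
$v$ by $2v$ plus the next message bit, and double $V$. The range
evolves independently of the message and of the channel. The decoder
therefore knows when bits were inserted, and removes them in its
backward pass.

The register now takes fewer than $2BL$ values. By (\ref{range}), each
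step multiplies $V$ by at most $(k/L)(1+1/B)$. Since $V\ge1$
throughout, at least $b\,[\log(L/k)-\log(1+1/B)]$ bits are inserted
in $b$ steps. For finite alphabets, every rate below $C$ is thus
achieved by an encoder with a register of fixed size, and encoding
and decoding take time linear in $n$.

\subsection{The Binary Channel}
Strategies that agree at some interference symbol share an output.
Hence every list of $L$ strategies has depth at least $L/M$, and
$\lambda\le M$. For $M=2$ and finite $\Ss$, theorem \ref{main} gives
$C=1$ if $d^*>2a$ and $C=0$ otherwise. So the two strategies at
maximum distance selected in \cite{FGK07} are optimal for bounded
noise, even among encoders with memory. The next section shows that
larger constellations behave differently.

\section{The Uniformly Spaced $M$-ary Channel}\label{Mary}
Let $\X=\{0,\ldots,M-1\}$ and $\Ss\subseteq\mathbb{Z}$, and put
\begin{equation}
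q=\lfloor2a\rfloor+1 .
\end{equation}
Two noiseless outputs can be confused exactly when they differ by
less than $q$. Let $t_j$ be the modulo precoder
\begin{equation}\label{THP}
t_j(s)=(j-s)\bmod M,\qquad j=0,\ldots,M-1,
\end{equation}
whose noiseless outputs satisfy $z\equiv j\pmod M$.

The \emph{fraction graph} $E_{M/q}$ has the integers modulo $M$ as
its vertices. Two distinct vertices are adjacent if their cyclic
distance is less than $q$ (see \cite{BBZ24} for the Shannon capacity
problem for these graphs). In particular, $E_{M/2}$ is the cycle of
length $M$.

\begin{theorem}\label{uniform}
Let $\X=\{0,\ldots,M-1\}$, and let $\Ss\subseteq\mathbb{Z}$ contain
$M$ consecutive integers. If $M<2q$, then $C=0$. If $M\ge2q$, then
\begin{displaymath}
C=\log\frac Mq,\qquad C_{\rm as}=\log\Theta(E_{M/q}),
\end{displaymath}
and $C_{\rm as}<C$ if and only if $q$ does not divide $M$.
\end{theorem}
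\begin{IEEEproof}
If $M\le q$, then all strategies are confusable at any fixed $s$.
Assume $M>q$. After a shift, $\Ss$ contains $-M+1,\ldots,0$.

For a strategy $t$, let $\pi(t)$ be its smallest nonnegative
noiseless output. Taking $s=0$ shows that $0\le\pi(t)\le M-1$. If
$\pi(t)\ge1$, then at $s=\pi(t)-M$ the strategy has a noiseless
output in $[\pi(t)-M,\,\pi(t)-1]$. By the minimality of $\pi(t)$,
that output lies in
\begin{equation}\label{negative}
[\pi(t)-M,\,-1].
\end{equation}

For $i=0,\ldots,M-1$, let $K_i$ be the set of residues
$i,\ldots,i+q-1$ modulo $M$. We claim that there is a point $y_i$
such that
\begin{equation}\label{arc}
\pi(t)\in K_i\quad\Longrightarrow\quad y_i\in\D_t .
\end{equation}
If $i+q\le M$, consider the window $[i,\,i+q-1]$, which contains
$\pi(t)$. If $i+q>M$, consider the window $[i-M,\,i-M+q-1]$. Either
it contains $\pi(t)$, or $\pi(t)\ge i\ge1$ and it contains the
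interval (\ref{negative}). In each case $t$ has a noiseless output in
the window. The window has length $q-1\le2a$, so its midpoint serves
as $y_i$.

Each residue belongs to $q$ of the $M$ sets $K_i$. By (\ref{arc}),
every list of $L$ strategies has depth at least $Lq/M$, and so
$\lambda\le M/q$. If $M<2q$, then $\lambda<2$, every two strategies
are confusable, and $C=0$.

Now let $M\ge2q$. An interval of length $2a$ contains at most $q$
integers, so the list (\ref{THP}) has depth at most $q$. The
strategies $t_0$ and $t_q$ are not confusable. Theorem \ref{main}
gives $C=\log(M/q)$.

By (\ref{arc}), two strategies are confusable whenever their images
under $\pi$ are equal or adjacent in $E_{M/q}$. Hence $\pi$ maps a
zero-error code for the \emph{associated} channel injectively to an
independent set in the strong power of $E_{M/q}$. Conversely, if $j$
and $j'$ are distinct and not adjacent, then $t_j$ and $t_{j'}$ are
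not confusable. So every such independent set gives a code, and
$C_{\rm as}=\log\Theta(E_{M/q})$. If $q$ divides $M$, the strategies
$t_0,t_q,t_{2q},\ldots$ achieve $C$. Otherwise
$\Theta(E_{M/q})<M/q$, as shown in appendix \ref{app1}.
\end{IEEEproof}

Here the optimal encoder is very simple, because the color can be
taken to be $z\bmod q$. At each time it sends $x$ and updates its
register according to
\begin{equation}
x=(v-s)\bmod M,\qquad
v\leftarrow q\lfloor v/M\rfloor+\big((x+s)\bmod q\big).
\end{equation}
This rule does not depend on $\Ss$.

As an example, let $M=5$ and $a=1/2$, so that $q=2$. With $v=37$ and
$s=3$, the encoder sends $x=4$. The noiseless output is $7$, and the
new register value is $15$. Suppose that $y=6.5$, which leaves $6$
and $7$ as candidates. Once the decoder has recovered the value $15$,
it knows that the noiseless output is odd. It concludes that $z=7$,
$j=2$ and $v=5\lfloor15/2\rfloor+2=37$. The rate is $\log2.5$, while
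$C_{\rm as}=\log\sqrt5$. For $M=7$ the rate is $\log3.5$, while
$C_{\rm as}<\log3.32$ by the bound of Lov\'asz for the $7$-cycle
\cite{Lov79}.

\subsection{Arbitrary Real Interference}
Theorem \ref{main} also gives closed forms when the interference is
unrestricted. The proof is in appendix \ref{app2}.

\begin{theorem}\label{real}
Let $\Ss=\mathbb{R}$ and $a>0$.
\begin{enumerate}
\item For $\X=\{0,\ldots,M-1\}$, we have $C=\log\frac{M}{1+2a}$ if
$M\ge2+4a$, and $C=0$ otherwise.
\item For $\X=[-A,A]$, we have $C=\log\frac Aa$ if $A>2a$, and $C=0$
otherwise.
\end{enumerate}
\end{theorem}

\section{Non-Causal Side Information}\label{noncausal}
In this section $\X$ and $\Ss$ are finite. We say that a set
$\D\subseteq\mathbb{R}$ \emph{serves} the interference symbol $s$ if
$J(x,s)\subseteq\D$ for some $x\in\X$. Let $\I$ be the family of
intervals $[z-a,\,z'+a]$ with $z\le z'$ in $\Z$. Define
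\begin{equation}\label{LP2}
\Lambda=\max_{\omega\ge0}\ \min_{s\in\Ss}
\sum_{I\in\I:\ I\text{ serves }s}\omega(I)\qquad\mbox{subject to}
\qquad\sum_{I\in\I:\ y\in I}\omega(I)\le1\quad\mbox{for all }y.
\end{equation}
As before, the points $y\in\Z-a$ suffice. So (\ref{LP2}) is a linear
program of size polynomial in $M$ and $Q$.

\begin{lemma}\label{bit}
If $\Delta>4a$, then $C_{\rm nc}>0$ for every $\Ss$.
\end{lemma}
\begin{IEEEproof}
Choose $n_0$ with $\Delta/n_0+2a\le\Delta/2$, and use only the two
extreme points of $\X$. Knowing $s_1^{n_0}$, the encoder can give the
average of the noiseless outputs any of $n_0+1$ values spaced
$\Delta/n_0$ apart. It can therefore place this average, modulo
$\Delta$, in $[0,\Delta/n_0)$ or in $\Delta/2+[0,\Delta/n_0)$,
according to the message bit. The noise moves the average by at most
$a$, and the two arcs remain disjoint when they are widened by $a$ on
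each side.
\end{IEEEproof}

\begin{theorem}\label{paper}
Let $\X$ and $\Ss$ be finite. A non-causal zero-error code of length
$n$ has at most $\Lambda^n$ messages, even with feedback. If
$C_{\rm nc}>0$, and in particular if $\Delta>4a$ or $d^*>2a$, then
\begin{displaymath}
C_{\rm nc}=\log\Lambda .
\end{displaymath}
\end{theorem}
\begin{IEEEproof}
\emph{Converse.} By linear programming duality, there are a
probability measure $\mu$ on $\Ss$ and a nonnegative measure $\nu$ of
total mass $\Lambda$, supported on the finite set $\Z-a$, such that
\begin{equation}\label{dual}
\nu(\D)\ge\mu\{s:\D\mbox{ serves }s\}
\end{equation}
for all $\D\in\I$. Then (\ref{dual}) holds for every
$\D\subseteq\mathbb{R}$. To see this, take the union of the intervals
$J(x,s)$ contained in $\D$. Its components are disjoint members of
$\I$, and each symbol served by $\D$ is served by one of them. Summing
(\ref{dual}) over the components gives the assertion.

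For $\D\subseteq\mathbb{R}^n$ with $n\ge2$, let
$\D_y=\{y_2^n:(y,y_2^n)\in\D\}$. Say that $\D$ serves $s_1^n$ if the
set $\{y:\D_y\mbox{ serves }s_2^n\}$ serves $s_1$. We claim that the
product measures satisfy
\begin{equation}\label{tensor}
\nu^n(\D)\ge\mu^n\{s_1^n:\D\mbox{ serves }s_1^n\}.
\end{equation}
For $n=1$ this is (\ref{dual}). By induction, and then by
(\ref{dual}) again,
\begin{align*}
\nu^n(\D)=\sum_y\nu(y)\,\nu^{n-1}(\D_y)
&\ge\sum_y\nu(y)\,\mu^{n-1}\{s_2^n:\D_y\mbox{ serves }s_2^n\}\\
&=\sum_{s_2^n}\mu^{n-1}(s_2^n)\,\nu\{y:\D_y\mbox{ serves }s_2^n\}\\
&\ge\sum_{s_2^n}\mu^{n-1}(s_2^n)\,\mu\{s_1:\D\mbox{ serves }s_1^n\},
\end{align*}
which proves (\ref{tensor}). The decoding sets of a zero-error code,
with or without feedback, are disjoint, and each of them serves every
$s_1^n$. So each has $\nu^n$-measure at least one, and there are at
most $\Lambda^n$ of them.

\emph{Achievability.} Suppose that $C_{\rm nc}>0$. Then there is a
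two-message code, and $\Lambda>1$ by the converse. A rational optimal
solution of (\ref{LP2}) gives a list of intervals $I_1,\ldots,I_P$ of
depth at most $k$ such that every $s$ is served by at least $L$ of
them, where $L/k=\Lambda$. Color the list with $k$ colors by lemma
\ref{color}.

Fix a length $m$. Call $p_1^m\in\{1,\ldots,P\}^m$ \emph{admissible}
for $s_1^m$ if $I_{p_i}$ serves $s_i$ for every $i$. Each $s_1^m$ has
at least $L^m$ admissible sequences. As in Gel'fand--Pinsker coding
\cite{GP80}, put the sequences $p_1^m$ independently and uniformly
into $L_m=\lfloor L^m/m^2\rfloor$ bins. The probability that, for
some $s_1^m$, some bin contains no admissible sequence is at most
\begin{equation}
Q^mL_m(1-1/L_m)^{L^m}\le(QL)^me^{-m^2}.
\end{equation}
For large $m$ this is less than one, and also $L_m\ge2k^m$. Fix a
binning for which every bin contains an admissible sequence for every
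$s_1^m$.

To send a digit $j<L_m$, the encoder picks an admissible $p_1^m$ in
bin $j$ and sends inputs with $J(x_i,s_i)\subseteq I_{p_i}$. The color
of the step is the sequence of colors of $I_{p_1},\ldots,I_{p_m}$.
The output $y_i$ and the $i$th color determine $p_i$, and $p_1^m$
determines $j$. This is an $(L_m,k^m)$ step of length $m$. By lemma
\ref{register}, $C_{\rm nc}\ge\frac1m\log(L_m/k^m)$, which tends to
$\log\Lambda$.
\end{IEEEproof}

If $\Delta\le2a$, then $C_{\rm nc}=0$, because any two messages can
be confused under a fixed interference sequence. In the remaining
range, where $2a<\Delta\le4a$ and $d^*\le2a$, theorem \ref{paper}
shows that $C_{\rm nc}$ is either $0$ or $\log\Lambda$. We do not
decide between these two values for a general $\Ss$.

The worst case over the interference can be found for all $a>0$. Let
$|\cdot|$ denote Lebesgue measure, and put
\begin{equation}\label{kappa}
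\kappa=\sup_{\tau\ge0}\frac{|\X+[0,\tau]|}{\tau+2a}.
\end{equation}
If $g_1,\ldots,g_{M-1}$ are the gaps between consecutive points of
$\X$, the numerator equals $\tau+\sum_i\min(\tau,g_i)$. The following
theorem is proved in appendix \ref{app2}.

\begin{theorem}\label{worst}
Let $\X$ be finite and $a>0$. The infimum of $C_{\rm nc}$ over all
finite interference alphabets is zero if $\Delta\le4a$. If
$\Delta>4a$, it is
\begin{displaymath}
\log\kappa=\max_{1\le j<M}\
\log\frac{g_j+\sum_{i=1}^{M-1}\min(g_i,g_j)}{g_j+2a}.
\end{displaymath}
\end{theorem}

\subsection{Comparison with Causal Side Information}
For $\X=\{0,\ldots,M-1\}$, the value in theorem \ref{worst} is
$\log\frac{M}{1+2a}$. By theorem \ref{real}, a causal encoder attains
it for all interference if $M\ge2+4a$. When the interference lies on
the grid of the constellation, the comparison can be made for each
interference alphabet separately.

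\begin{theorem}\label{equal}
Let $\X=\{0,\ldots,M-1\}$, let $\Ss\subset\mathbb{Z}$ be finite, and
let $a\ge0$. Then $\lambda=\Lambda$. Consequently $C=C_{\rm nc}$
whenever $C>0$, and in particular whenever $M\ge2q$.
\end{theorem}
\begin{IEEEproof}
The components of the output sets of $L$ strategies form a list from
$\I$ with the same depth, and they serve every $s$ at least $L$
times. Hence $\lambda\le\Lambda$.

For the other direction, take the list $I_1,\ldots,I_P$ from the
proof of theorem \ref{paper}. The interval $[z-a,\,z'+a]$ serves $s$
if and only if $z-M+1\le s\le z'$. So each interval serves a run of
consecutive elements of $\Ss$. We form $L$ disjoint groups of
intervals by scanning $\Ss$ in increasing order. At the symbol $s$,
every group that does not yet serve $s$ receives one unused interval
that serves $s$.

This is always possible. A group receives a new interval only after
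the runs of its earlier intervals have ended, so it never holds two
intervals that serve the current symbol. If $r$ groups already serve
$s$, then at least $L-r$ unused intervals serve $s$.

At the end, every group serves all of $\Ss$. Group $j$ therefore
defines a strategy $t_j$ whose output set lies in the union of that
group. The list of these $L$ strategies has depth at most $k$, so
$\lambda\ge L/k=\Lambda$. The last statement follows from theorems
\ref{main} and \ref{paper}, since for $M\ge2q$ the strategies $t_0$
and $t_q$ of (\ref{THP}) are not confusable.
\end{IEEEproof}

For these channels the program (\ref{LP}), which has $M^Q$ variables,
can thus be replaced by the polynomial-size program (\ref{LP2}). For
other constellations the two values may differ. Appendix \ref{app3}
gives a channel with $C_{\rm as}<C<C_{\rm nc}$.

\section{A Consequence for Gaussian Noise}\label{gauss}
We return briefly to the model of \cite{FGK07}, with finite alphabets,
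i.i.d. interference, and Gaussian noise of variance $\sigma^2$. Let
$d_{\min}$ be the smallest Euclidean distance between the sets $\A_w$
of two different messages. For codes for the \emph{associated}
channel, this is the design criterion of \cite{FGK07}. For any code
with $W$ messages, decoding to the nearest set $\A_w$ has error
probability at most $WQ^n\exp(-d_{\min}^2/8\sigma^2)$, by the union
bound. If $d_{\min}=0$, the maximal error probability of every
decoder is at least $\frac12\min_sp(s)^n$ at every SNR, where $p(s)$
is the probability of the symbol $s$.

\begin{corollary}\label{euclid}
Let $\X$ and $\Ss$ be finite with $M\ge2$, and let $\lambda_0$ be the
value of (\ref{LP}) for $a=0$. For every $R<\log\lambda_0$ there are
$\delta>0$ and causal codes of all large lengths $n$ with rate at
least $R$ and $d_{\min}^2\ge\delta n$. Every causal code of rate
greater than $\log\lambda_0$ has $d_{\min}=0$.
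\end{corollary}
\begin{IEEEproof}
A code has $d_{\min}>0$ exactly when it is zero-error for $a=0$. The
second statement is therefore the converse in theorem \ref{main}.

Lemma 1 of \cite{FGK07} states that $d^*>0$ for binary input and any
finite $\Ss$. It follows that $d^*>0$ for all $M\ge2$. By theorem
\ref{main}, there is a causal code of some length $m$, with rate
greater than $R$ and minimum distance $\epsilon>0$. Use its messages
as the alphabet of an outer code of length $\lfloor n/m\rfloor$. By
the Gilbert--Varshamov bound, the outer code can have a fixed relative
Hamming distance $\eta>0$ while the overall rate stays above $R$. Then
$d_{\min}^2\ge\epsilon^2\eta\lfloor n/m\rfloor$.
\end{IEEEproof}

The corollary uses only the case $a=0$ of theorem \ref{main}, which
also follows from \cite{BL18}. Its interest lies in the comparison
with appendix \ref{app3}. For $\X=\{0,1,2,4\}$ and $\Ss=\{0,1,3\}$,
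there is an interval of rates in which every code for the
\emph{associated} channel has $d_{\min}=0$, while encoders with memory
make $d_{\min}^2$ grow linearly with $n$.

\section{A More General Channel Model}\label{general}
The proof of theorem \ref{main} uses only that each $J(x,s)$ is an
interval. It therefore applies to $Y=f(X,S)+N$ for any function $f$,
including the fading channel $Y=SX+N$, and the noise amplitude may
depend on the input and the state. The line can also be replaced by a
tree.

\begin{theorem}
Consider a state-dependent memoryless channel with finite alphabets.
Suppose that the outputs are the vertices of a tree in which every set
$J(x,s)$ is connected. Then feedback does not increase the zero-error
capacity with causal side information, nor with strictly causal side
information (where $x_i$ depends on $w$ and $s_1^{i-1}$). The same
holds for non-causal side information, provided that the capacity
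without feedback is positive.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{color} holds for subtrees, as is well known \cite{Gav74}.
Choose a root, call the vertex of a subtree closest to the root its
top, and color the subtrees in increasing order of the distance from
their tops to the root. An earlier subtree that meets the current one
contains its top, so at most $k-1$ colors are excluded.

The proofs of theorems \ref{main} and \ref{paper} now apply, with
components taken in the tree, $\I$ equal to the family of all
subtrees, and $\nu$ a measure on the vertices. Both converses allow
feedback. In the strictly causal case, restrict $\T$ to the constant
strategies throughout the proof of theorem \ref{main}. The encoder
needs $s_i$ only to compute the color, which is first used at time
$i+1$.
\end{IEEEproof}

The tree cannot be replaced by a cycle, as the pentagon channel shows.

\section{Conclusion}\label{conclude}
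We determined the zero-error capacity of the dirty tape channel with
amplitude-bounded noise for all real input and interference alphabets.
Past interference symbols do not increase the ordinary capacity, but
for zero-error transmission on this channel they achieve the same rate
as perfect feedback. For finite alphabets, the same construction gives
the zero-error dirty paper capacity whenever it is positive. For the
Euclidean distance, our results identify only the rate at which the
minimum distance must vanish. The full Euclidean trade-off is not
determined here, and neither is the capacity of complex-valued
channels, whose output sets are not intervals.

\appendices
\section{The loss of codes for the associated channel}\label{app1}
We use the bound $\Theta(G)\le\vartheta(G)$ of Lov\'asz
\cite[Theorems 1 and 5]{Lov79} in the following form. The number
$\vartheta(G)$ is the maximum of $\sum_i\|u_i\|^2$ over a unit vector
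$e$ and vectors $u_i$, one for each vertex, such that
$\langle u_i,e\rangle=\|u_i\|^2$, and $u_i\perp u_j$ whenever $i$ and
$j$ are adjacent. For every clique $K$ these conditions give
\begin{equation}\label{clique}
\Big\|e-\sum_{i\in K}u_i\Big\|^2=1-\sum_{i\in K}\|u_i\|^2 .
\end{equation}

Let $G=E_{M/q}$, where $M\ge2q$ and $q$ does not divide $M$. Summing
(\ref{clique}) over the cliques $K_0,\ldots,K_{M-1}$ shows that
$\vartheta\le M/q$. Equality would require
$\sum_{j\in K_i}u_j=e$ for every $i$. Subtracting consecutive
equations gives $u_i=u_{i+q}$ for all $i$, and hence $u_i=u_{i+g}$,
where $g=\gcd(M,q)$. Since $g<q$, the vertices $i$ and $i+g$ are
adjacent, so $u_i=0$ for all $i$. This contradicts $\|e\|=1$.
Therefore $\Theta(E_{M/q})<M/q$.

\section{Unrestricted and worst-case interference}\label{app2}
\emph{Proof of theorem \ref{real}.} We first show that
$\lambda\le\kappa$ for $\Ss=\mathbb{R}$ and both input alphabets,
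where $\kappa$ is defined by (\ref{kappa}). Fix $T>0$ and a strategy
$t$, and let $F_t$ be the union of the intervals $J(t(s),s)$ over
$s\in[0,T]$. It has finitely many components, since $a>0$. If a
component has length $\tau+2a$, then the symbols that it serves lie in
a translate of $[0,\tau]-\X$, which has measure at most
$\kappa(\tau+2a)$. These translates cover $[0,T]$, so
$|F_t|\ge T/\kappa$. All the sets $F_t$ lie in one interval of length
$T+\Delta+2a$. A list of $L$ strategies thus has depth at least
$LT/(\kappa(T+\Delta+2a))$. Letting $T\to\infty$ gives
$\lambda\le\kappa$.

1) Here $|\X+[0,\tau]|=\min(M\tau,\,\tau+M-1)$, so
$\kappa=\max\{1,M/(1+2a)\}$. If $M<2+4a$, then $\lambda<2$ and $C=0$.
Otherwise, let $t_\theta$ be the strategy that places the noiseless
output in $[\theta,\theta+1)+M\mathbb{Z}$. Its output set is
$[\theta-a,\,\theta+1+a)+M\mathbb{Z}$. The strategies $t_0$ and
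$t_{M/2}$ are not confusable. The $L$ strategies with $\theta=jM/L$,
$0\le j<L$, have depth at most $L(1+2a)/M+1$. Letting $L\to\infty$
gives $\lambda=M/(1+2a)$, and theorem \ref{main} applies.

2) Suppose that $A\le2a$, and let $z$ be a noiseless output of a
strategy $t$. At $s=z$, every strategy has a noiseless output within
$2a$ of $z$, and so is confusable with $t$. Hence $C=0$. If $A>2a$,
then $\kappa=A/a$. Let $t_\theta$ place the noiseless output in
$\theta+2A\mathbb{Z}$. The strategies $t_0$ and $t_A$ are not
confusable. The $L$ strategies with $\theta=2Aj/L$ have depth at most
$La/A+1$. Hence $\lambda=A/a$, and theorem \ref{main} applies.
\hfill$\blacksquare$

\emph{Proof of theorem \ref{worst}.} Shift $\X$ so that its extreme
points are $0$ and $\Delta$. Suppose first that $\Delta\le4a$, and
take $\Ss=\{0\}\cup(\X-\Delta/2)$. Under the all-zero interference
sequence, one message has some noiseless output $x_1^n\in\X^n$. Under
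the interference $s_i=x_i-\Delta/2$, any other message has noiseless
outputs within $\Delta/2\le2a$ of $x_i$ for every $i$. This violates
(\ref{criterion}), so $C_{\rm nc}=0$.

Now let $\Delta>4a$. By theorem \ref{paper}, it is enough to show
that the infimum of $\Lambda$ over finite $\Ss$ is $\kappa$.

Fix $\Ss$ and $\tau>0$. For each $\theta$ such that
$[\theta,\theta+\tau]$ meets $\Z$, let $z$ and $z'$ be the smallest
and largest points of the intersection, and let
$I_\theta=[z-a,\,z'+a]$. Put
\begin{equation}
\omega(I)=\frac{|\{\theta:I_\theta=I\}|}{\tau+2a}.
\end{equation}
If $y\in I_\theta$, then $y-\tau-a\le\theta\le y+a$. So $\omega$ is
feasible in (\ref{LP2}). The interval $I_\theta$ serves $s$ exactly
when $\theta\in s+\X+[-\tau,0]$, and this set has measure
$|\X+[0,\tau]|$. Hence $\Lambda\ge\kappa$.

For the reverse inequality, take
$\Ss=\{0,\epsilon,\ldots,(Q-1)\epsilon\}$. The symbols served by an
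interval $I\in\I$ of length $\tau+2a$ lie in a union of at most $M$
disjoint intervals of total length $|\X+[0,\tau]|$. Their number is at
most
\begin{equation}
\frac{|\X+[0,\tau]|}{\epsilon}+M\le
\left(\frac\kappa\epsilon+\frac M{2a}\right)|I| .
\end{equation}
Integrating the constraint in (\ref{LP2}) over $y$ gives
$\sum_I\omega(I)|I|\le Q\epsilon+\Delta+2a$. The minimum over $s$ in
(\ref{LP2}) is at most the average, so
\begin{equation}
\Lambda\le\left(\kappa+\frac{M\epsilon}{2a}\right)
\left(1+\frac{\Delta+2a}{Q\epsilon}\right).
\end{equation}
The right side tends to $\kappa$ as $Q\to\infty$ and then
$\epsilon\to0$.

Finally, the ratio in (\ref{kappa}) is monotone on each of the
intervals into which the values $g_j$ divide $[0,\infty)$. It is zero
at $\tau=0$, tends to one as $\tau\to\infty$, and exceeds one at
$\tau=\Delta$. So its supremum is attained at some $g_j$.
\hfill$\blacksquare$

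\section{An example in which the three capacities are different}
\label{app3}
Let $\X=\{0,1,2,4\}$, $\Ss=\{0,1,3\}$ and $a=0$. This channel appears
in \cite{FK07} as one whose ordinary capacity is less than two bits.
We show that
\begin{equation}
C_{\rm as}<C=\log\tfrac72<C_{\rm nc}=2 .
\end{equation}
The outputs available at the three interference symbols are
\begin{displaymath}
\{0,1,2,4\},\qquad\{1,2,3,5\},\qquad\{3,4,5,7\}.
\end{displaymath}
Let $\Gamma$ be the graph on these seven outputs that joins each of
$1,2$ to each of $3,4,5,7$, and each of $3,5$ to each of $0,1,2,4$.
Every edge of $\Gamma$ is the output set of a strategy. By looking at
the output for $s=1$, we see that the output set of every strategy
contains an edge.

Every strategy thus uses at least two of the seven outputs, so
$\lambda\le7/2$. The seven edges of the cycle $0,3,1,7,2,4,5,0$ have
depth two, and the edges $\{0,3\}$ and $\{1,7\}$ are disjoint. Hence
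$C=\log(7/2)$. Giving weight one to each single output in (\ref{LP2})
shows that $\Lambda\ge4$. Since no code has rate above $\log M$,
theorem \ref{paper} gives $C_{\rm nc}=2$.

In a zero-error code for the \emph{associated} channel, each strategy
may be replaced by an edge contained in its output set. So
$C_{\rm as}=\log\Theta(G)$, where $G$ is the line graph of $\Gamma$.
The edges at each of the seven outputs form a clique of $G$. By
(\ref{clique}), $\vartheta(G)\le7/2$, and equality would require the
vectors of each of these cliques to sum to $e$.

Suppose that this holds. Let $U_0$ be the sum of the vectors of the
edges between $\{1,2\}$ and $\{3,5\}$. Let $U_1$ and $U_2$ be the
corresponding sums for the edges from $4$ to $\{1,2\}$ and from $4$ to
$\{3,5\}$. Adding the equations at $1$ and $2$ and subtracting the one
at $7$ gives $U_0+U_1=e$. Adding the equations at $3$ and $5$ and
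subtracting the one at $0$ gives $U_0+U_2=e$. Hence $U_1=U_2$. But
$U_1\perp U_2$, since all their edges meet at $4$, so $U_1=U_2=0$.
This contradicts the equation $U_1+U_2=e$ at $4$. Therefore
$\Theta(G)\le\vartheta(G)<7/2$.

\end{document}
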